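\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\ex{\mathbb{E}}
\def\tr{\operatorname{tr}}
\def\ind{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{The Price of Memoryless Time Invariant Control Over a Scalar Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $n$-dimensional linear plant is to be controlled over a scalar Gaussian channel by a memoryless time invariant controller, which may be non-linear. The sensor is unrestricted. Zaidi, Oechtering, Y\"uksel and Skoglund showed that a linear time varying scheme is stabilizing whenever the capacity exceeds the entropy $\sum_j\log\lambda_j$ of the plant. We show that non-linearity is an expensive substitute for time variation. Consider a fully actuated plant with isotropic noise, bounded entropy, and a symmetric system matrix with eigenvalues $2\ge\lambda_1\ge\dots\ge\lambda_n\ge1$. Let $P$ be the least signal-to-noise ratio at which such a controller keeps the second moment of the state below a large fixed power of $n$. Then $1+P$ equals $1+\sum_jj^2\log\lambda_j$ up to a factor polylogarithmic in $n$. This can be as large as $n^{2-o(1)}$, whereas the time varying scheme needs only $P=O(1)$. For $n$ integrators, a second moment bound $J\ge Cn^2$, and a controller that switches among $K\le n$ memoryless maps, $1+P$ equals $1+n^4/(K^2J)$ up to absolute constants. The bound on the second moment cannot be dropped in general. There are plants which a linear time invariant scheme stabilizes at $P=1$, but for which every memoryless time invariant controller at that power incurs a second moment of at least $\exp(cn^{1/3}/\log n)$.
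\end{abstract}

\section{Introduction}
In many networked control systems a single link has to serve a plant with many modes. The usual remedy is a schedule, under which the modes take turns and the controller interprets each received symbol according to the time slot. Zaidi \emph{et al.} \cite[Theorem 6.1]{Zaidi14} showed that over a scalar Gaussian channel this meets the capacity bound. They also observed that a linear time invariant scheme fails at every power if the system matrix is diagonal with a repeated eigenvalue \cite[Remark 6.2]{Zaidi14}, and concluded that time invariance is in general inadequate for vector plants. Their argument concerns the rank of a linear map. A non-linear controller can send the real line onto a curve that spans the whole state space, so one may hope to improve their theorem by dispensing with the schedule. This paper determines how much power that takes.

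\subsection{Problem Formulation}
The plant and the channel are
\begin{align}\label{eq:plant}
X_{t+1}=AX_t+U_t+W_t,\qquad R_t=S_t+Z_t,
\end{align}
where $X_0,W_0,W_1,\ldots\sim\mathcal N(0,I_n)$ and $Z_0,Z_1,\ldots\sim\mathcal N(0,1)$ are mutually independent. The sensor transmits $S_t=f_t(X_{[0,t]},R_{[0,t-1]})$, with arbitrary measurable $f_t$, subject to
$\limsup_{N\to\infty}\frac1N\sum_{t<N}\ex[S_t^2]\le P$.
Thus $P$ is the signal-to-noise ratio (SNR). Only the controller is restricted.

\begin{definition}
A \emph{$K$-map controller} has the form $U_t=\pi_{q_t}(R_t)$, where $\pi_1,\dots,\pi_K:\mathbb R\to\mathbb R^n$ are measurable and $q_t\in\{1,\dots,K\}$ is any measurable function of $t$ and $R_{[0,t-1]}$. The closed loop is \emph{mean square stable with bound $J$} if $\ex[\|X_t\|^2]\le J$ for all $t$. We write $P_K(J)$ for the infimum of the $P$ at which some sensor and some $K$-map controller achieve this.
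\end{definition}

The case $K=1$ is that of memoryless time invariant control. General $K$ covers memoryless controllers of period $K$ and time invariant controllers with $K$ internal states. Some limit on the state is needed to give time invariance a meaning, since otherwise the controller can run a clock. An input matrix can be absorbed into the maps $\pi_q$, so our necessary conditions hold for any input matrix.

When $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge1$, we put
\begin{align}
h:=\sum_{j=1}^n\log\lambda_j,\qquad H:=\sum_{j=1}^nj^2\log\lambda_j .
\end{align}
Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that may change from line to line, and they are absolute unless stated otherwise. Note that $J\ge\ex[\|X_0\|^2]=n$.

\subsection{Literature Review}
Information theoretic converses give $\frac12\log(1+P)\ge h$, with refinements for a prescribed cost \cite{TSM04,KH19}. They hold for all controllers and therefore do not see time invariance. Braslavsky \emph{et al.} \cite{BMF07} showed that linear state feedback meets the capacity bound for single-input plants, and the time sharing scheme of \cite{Zaidi14} meets it for general plants. Later work describes what linear schemes can do over vector channels. See \cite{CWQ14,Zaidi16,HKHS24} and the recent majorization conditions of \cite{JLHC26}. All of these obstructions rely on linearity. So does the related fact that a few inputs need exponentially large energy to steer many clustered modes \cite{PZB14,Olshevsky16}.

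Memoryless non-linear feedback has been studied extensively for noiseless quantized links \cite{WB99,EM01,FZ04}. In that setting, counting the control values shows that at least $n$ symbols are needed to span $\mathbb R^n$. The count is of no use for a Gaussian channel, where the controller has infinitely many values at any power and the sensor can react to each realization of the noise. We are not aware of an earlier converse for non-linear memoryless control over this channel that goes beyond the information bounds.

Our starting point is that, when $A$ is close to the identity, the plant responds mainly to the \emph{unordered set} of recent channel outputs. Such plants are typical here: if $n$ modes have comparable growth rates and the SNR is bounded, each $\log\lambda_j$ must be $O(1/n)$. Channels with unordered outputs were studied for finite alphabets and without feedback in \cite{Makur20,TP23}. To allow feedback we borrow the soft local time coupling of Popov and Teixeira \cite{PT15}. We combine it with a moment approximation of Gaussian mixtures in the spirit of \cite{GV01}, and with a small ball inequality from \cite{RV13}. Our scheme uses logarithmic quantization \cite{EM01}, event triggering \cite{AB02}, and the rule of serving the largest error first \cite{WYB02}.

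\subsection{Main Contributions}
\begin{itemize}
\item Sec.~\ref{sec:nec} gives a necessary condition relating $P$, $K$ and $J$ for every system matrix with $\|A-I\|\le1$. No regularity of the policies is assumed.
\item Sec.~\ref{sec:sym} treats symmetric $A$ with eigenvalues in $[1,2]$ and $n\ge2$. If $K\le n$, $h+K\log\lambda_1\le h_0$ and $J\ge n^{C}$, where $C$ depends only on $h_0$, then
\begin{align}\label{eq:main}
\frac{c\,(1+H/K^2)}{(\log J)^6(\log n)^7}\le1+P_K(J)\le C\Big(1+\frac H{K^2}\Big).
\end{align}
For $K=1$ and polynomial $J$, the weighted sum $H$ thus takes over the role that $h$ plays for time varying schemes.
\item Sec.~\ref{sec:cases} removes the logarithms for $A=I$. It also shows that for clustered eigenvalues a stabilizing scheme with $K=1$ and bounded SNR must have a stretched exponential second moment.
\end{itemize}

\section{Necessary Condition for Stabilization}\label{sec:nec}
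The following lemma compares the unordered outputs of a Gaussian channel with feedback to a Poisson process that the transmitter cannot influence. Let $\psi(\beta):=e^{-\beta/2}\log^2(2+1/\beta)$, which is decreasing in $\beta>0$.

\begin{lemma}\label{lm:poisson}
Let $\mathcal I$ be a countable set of labels. Let each label $i$ carry an integer $k_i$ and a weight $\beta_i>0$, with $\Psi:=\sum_i\psi(\beta_i)<\infty$. Let $\Theta$ be independent of $Z_{[0,T-1]}$. For $0\le t<T$, let the label $i_t$ and the input $S_t\in[k_{i_t},k_{i_t}+1)$ be functions of $(\Theta,R_{[0,t-1]})$, and put $\omega:=\{(i_t,R_t):0\le t<T\}$. Then there is a random finite set $\tilde\omega\subset\mathcal I\times\mathbb R$, independent of $\Theta$, such that
\begin{align}\label{eq:dom}
\ex\big[e^{-\sum_t\beta_{i_t}}\,\Phi(\Theta,\omega)\big]\le e^{C\Psi}\,\ex\big[\Phi(\Theta,\tilde\omega)\big]
\end{align}
for all measurable $\Phi\ge0$. The law of $\tilde\omega$ is a countable mixture of Poisson processes with integrable intensity functions.
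\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{apx:poisson}.
\end{IEEEproof}

To see what the lemma says, use the label $k=\lfloor S_t\rfloor$ with weight $(1+|k|)^2/a^2$, and suppose that $\sum_t(1+S_t^2)\le E$. The two exponents in \eqref{eq:dom} are then $O(E/a^2)$ and $O(a)$. With $a=E^{1/3}$, the unordered outputs are worth only $O(E^{1/3})$ nats, even with feedback. This is the origin of the cube in the next theorem.

\begin{theorem}\label{thm:nec}
Let $\|A-I\|\le\theta\le1$, and suppose that a $K$-map controller achieves mean square stability with bound $J$ at SNR $P$. For an integer $T\ge1$, put $D:=\lceil\log_2(32TJ)+2T\theta\rceil$ if $\theta>0$, and $D:=1$ if $\theta=0$. If
\begin{align}\label{eq:window}
\sum_{t=0}^{T-1}A^t(A^t)^\top\succeq\frac{400DJ}{n}\,I,
\end{align}
then
\begin{align}\label{eq:nec}
T(1+P)\ge\frac{c\,n^3}{K^2D^3\big(1+T\theta\log^3(n+2)\big)^2}.
\end{align}
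This remains true if the sensor also observes variables independent of $(X_0,\{W_t\},\{Z_t\})$.
\end{theorem}

\begin{IEEEproof}
Put $r:=n/(2D)$ and $s^2:=400DJ/n\ge1$. Let $a\in(0,n]$ be a parameter to be chosen at the end.

\emph{Step 1: A good window.}
By the power constraint, some $T$ consecutive time steps satisfy $\sum_t\ex[1+S_t^2]\le2T(1+P)$. Renumber them $0,\dots,T-1$. Let $\Theta$ consist of the original initial state, all plant noise, the channel noise before the window, and any extra observations of the sensor. Then
\begin{align}\label{eq:XT}
X_T=y+\sum_{t=0}^{T-1}A^{T-1-t}U_t,
\end{align}
where $y$ is a function of $\Theta$. The plant noise in the window is independent of the state at its start. By \eqref{eq:window}, $y$ therefore has the law of $y'+sg$, where $g\sim\mathcal N(0,I_n)$ is independent of $y'$.

Since $U_t=X_{t+1}-AX_t-W_t$, $\|A\|\le2$ and $n\le J$, we have $\ex[\|U_t\|^2]\le16J$. By Markov's inequality, the event
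\begin{align*}
\mathcal G:=\Big\{\sum_t(1+S_t^2)\le16T(1+P),\ \ \|X_T\|^2\le8J,\ \ \sum_t\|U_t\|^2\le128TJ\Big\}
\end{align*}
has probability at least $1/2$.

\emph{Step 2: Labels.}
For $k\in\mathbb Z$ put $\sigma_k:=\min\{1,(1+|k|)/a\}$. Put $\tau_k:=\lceil\sigma_k/\theta\rceil$ if $\theta>0$ and $\tau_k:=T$ otherwise. At time $t$, let $k=\lfloor S_t\rfloor$ and write $T-1-t=b\tau_k+u_t$ with integers $b\ge0$ and $0\le u_t<\tau_k$. Then $u_t\theta\le\sigma_k$. We give time $t$ the label $i_t=(q_t,k,b)$, with weight $\beta_{i_t}=(1+|k|)^2/a^2\ge\sigma_k^2$. Thus time is recorded coarsely, and more finely for small inputs, which may be numerous.

Since $(2+|S|)^2\le5(1+S^2)$, on $\mathcal G$ we have
\begin{align}\label{eq:b0}
\sum_t\beta_{i_t}\le b_0:=80T(1+P)/a^2 .
\end{align}
For each $(q,k)$ there are at most $1+T\theta/\sigma_k$ values of $b$. Hence
\begin{align}\label{eq:Psi}
\Psi\le2K\sum_{j\ge1}\big(1+T\theta\max\{1,a/j\}\big)\psi(j^2/a^2)\le CKa\big(1+T\theta\log^3(n+2)\big),
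\end{align}
where we used $\sum_{j\ge1}\psi(j^2/a^2)\le a\int_0^\infty\psi(x^2)dx$ and $\sum_{j\le a}\psi(j^2/a^2)/j\le C\log^3(a+2)$.

\emph{Step 3: Removing the order.}
For a point $p=((q,k,b),x)\in\mathcal I\times\mathbb R$ let
\[
\xi_p:=A^{b\tau_k}\pi_q(x)\,\ind\{\|\pi_q(x)\|^2\le128TJ\}.
\]
Let $F:=(A-I)/(2\theta)$, with $F:=0$ if $\theta=0$, so that $\|F\|\le1/2$. For a finite set $\eta$ of points define
\begin{align*}
G_\eta:=4s^2I+\sum_{p\in\eta}\xi_p\xi_p^\top,\qquad
M_\eta:=\sum_{l\ge0}F^lG_\eta(F^l)^\top,\qquad
\|v\|_\eta^2:=v^\top M_\eta^{-1}v .
\end{align*}
Since $\sum_{p\in\eta}(F^l\xi_p)(F^l\xi_p)^\top\preceq M_\eta$, all real coefficients $c_p$ satisfy
\begin{align}\label{eq:CS}
\Big\|\sum_{p\in\eta}c_pF^l\xi_p\Big\|_\eta^2\le\sum_{p\in\eta}c_p^2 .
\end{align}
Write $\xi_t$ for the vector attached to $(i_t,R_t)$. On $\mathcal G$ we have $A^{T-1-t}U_t=A^{u_t}\xi_t$, and so
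\begin{align}\label{eq:resid}
\Big\|y+\sum_{p\in\omega}\xi_p\Big\|_\omega
&\stackrel{(a)}{\le}\|X_T\|_\omega+\sum_{l\ge1}\Big\|\sum_t\binom{u_t}{l}(2\theta)^lF^l\xi_t\Big\|_\omega\nonumber\\
&\stackrel{(b)}{\le}\frac{\sqrt{8J}}{2s}+\sum_{l\ge1}\frac{2^l}{l!}\sqrt{b_0}\ \le\ \frac{\sqrt r}{10}+7\sqrt{b_0}.
\end{align}
Here $(a)$ uses \eqref{eq:XT} and $A=I+2\theta F$. Step $(b)$ uses $M_\omega\succeq4s^2I$, the bound $\binom{u_t}{l}(2\theta)^l\le\sigma_k2^l/l!$ with $k=\lfloor S_t\rfloor$, and \eqref{eq:b0} and \eqref{eq:CS}. Define
\[
\Phi(\Theta,\omega):=\ind\Big\{|\omega|=T,\ \Big\|y+\sum_{p\in\omega}\xi_p\Big\|_\omega<\frac{\sqrt r}4\Big\}.
\]
If $b_0\le r/4900$, then \eqref{eq:resid} shows that $\Phi(\Theta,\omega)=1$ almost surely on $\mathcal G$.

\emph{Step 4: The same event under the Poisson law.}
We claim that, for an absolute constant $c_1\in(0,1]$,
\begin{align}\label{eq:small}
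\ex[\Phi(\Theta,\tilde\omega)]\le2e^{-c_1r}.
\end{align}
It suffices to treat one Poisson component of the mixture. Let $\eta$ be the union of $\tilde\omega$ and an independent copy of it. Given $\eta$, the set $\tilde\omega$ is a uniformly random subset of $\eta$. If $|\eta|>4(T+n)$, Hoeffding's inequality gives $\Pr(|\tilde\omega|=T\mid\eta)\le e^{-|\eta|/8}\le e^{-r}$.

Now fix $\eta$ with $|\eta|\le4(T+n)$, and write $G=G_\eta$ and $M=M_\eta$. We first show that
\begin{align}\label{eq:rank}
\rho:=\tr(M^{-1}G)\ge r .
\end{align}
If $\theta=0$, then $M=G$ and $\rho=n$. Let $\theta>0$. From $M=G+FMF^\top$ we get $\|M^{-1/2}FM^{1/2}\|\le1$, and therefore $\tr(M^{-1}F^lG(F^l)^\top)\le\rho$ for every $l$. This trace is also at most $4^{-l}\tr(G)/(4s^2)$, and
\[
\frac{\tr(G)}{4s^2}\le n+128(T+n)TJe^{2T\theta}\le257\,T^2J^2e^{2T\theta}\le\frac{257}{1024}\,4^D .
\]
Using the first bound for $l<D$ and the second for $l\ge D$ gives $n=\tr(M^{-1}M)\le D\rho+1/2$. This proves \eqref{eq:rank}.

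Let $\Gamma$ be the matrix whose columns are the columns of $2sI$ together with the $\xi_p$, $p\in\eta$. Then $\Gamma\Gamma^\top=G$. Given $\eta$ and $y'$, the vector $y+\sum_{p\in\tilde\omega}\xi_p$ is a fixed vector plus $\frac12\Gamma\zeta$, where the coordinates of $\zeta$ are independent standard Gaussians and uniform signs. The matrix $Q:=M^{-1/2}\Gamma$ has $\|Q\|\le1$ and $\|Q\|_{\rm HS}^2=\rho$.

We apply \cite[Corollary 2.4]{RV13}. It states that if $\zeta$ has independent centered coordinates of unit variance and bounded subgaussian norm, then for every matrix $Q$ and vector $v$,
\[
\Pr\big(\|Q\zeta-v\|<\tfrac12\|Q\|_{\rm HS}\big)\le2\exp\big(-c\|Q\|_{\rm HS}^2/\|Q\|^2\big).
\]
Hence $\|y+\sum_{p\in\tilde\omega}\xi_p\|_\eta<\sqrt r/4$ has conditional probability at most $2e^{-cr}$. Since $\|\cdot\|_\eta\le\|\cdot\|_{\tilde\omega}$, the claim \eqref{eq:small} follows.

\emph{Step 5: Conclusion.}
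By \eqref{eq:Psi}, the exponent $C\Psi$ in \eqref{eq:dom} is at most $c_1r/4$ if we take
\[
a:=\frac{c_2\,r}{K\big(1+T\theta\log^3(n+2)\big)}
\]
with a small absolute constant $c_2\le1$. Put $c_3:=\min\{c_1/4,1/4900\}$. If $b_0>c_3r$, then \eqref{eq:nec} follows from the definition of $b_0$ in \eqref{eq:b0}. Otherwise Step 3, Lemma~\ref{lm:poisson} and \eqref{eq:small} give
\[
\tfrac12e^{-c_1r/4}\le e^{c_1r/4}\cdot2e^{-c_1r}.
\]
Then $r$ is bounded by an absolute constant, and \eqref{eq:nec} holds for small $c$ because its left hand side is at least one.
\end{IEEEproof}

\section{Symmetric Plants}\label{sec:sym}
We now let $A$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge1$, where $n\ge2$. An orthogonal change of coordinates preserves the model, so $A$ may be taken diagonal. We first specialize the necessary condition.

\begin{theorem}\label{thm:symnec}
Suppose that a $K$-map controller achieves mean square stability with bound $J$ at SNR $P$. If $m$ eigenvalues of $A$ lie in $[1+\theta/2,1+\theta]$, where $n^{-6}\le\theta\le1$, then
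\begin{align}\label{eq:cluster}
1+P\ge\frac{c\,\theta m^3}{K^2(\log J)^6(\log n)^6}.
\end{align}
If $\lambda_1\le2$, then
\begin{align}\label{eq:Hnec}
1+P\ge\frac{c\,H}{K^2(\log J)^6(\log n)^7}.
\end{align}
\end{theorem}
\begin{IEEEproof}
The $m$ modes form a plant of the type \eqref{eq:plant}, controlled by a $K$-map controller with bound $J$. The initial states and noises of the other modes are extra observations of the sensor. Apply Theorem~\ref{thm:nec} to this plant with $T=\lceil C_0\theta^{-1}\log J\rceil$, where $C_0\ge1$. Since $\theta\ge J^{-6}$, we have $D\le CC_0\log J$. The left hand side of \eqref{eq:window} is at least $(1+\theta/2)^{2(T-1)}I\succeq\frac12J^{C_0/2}I$. Thus \eqref{eq:window} holds for a large absolute constant $C_0$, and \eqref{eq:nec} gives \eqref{eq:cluster}.

For integers $0\le u\le3\log_2n$, let $m_u$ be the number of eigenvalues in $(1+2^{-u-1},1+2^{-u}]$, and put $\mu:=\max_u2^{-u}m_u^3$. Then $m_0+\dots+m_u\le5(\mu2^u)^{1/3}$. The $u$-th class therefore contributes at most $2^{-u}m_u(m_0+\dots+m_u)^2\le25\mu$ to $H$. The remaining eigenvalues are below $1+n^{-3}$ and contribute at most one in total. Hence $H\le1+C\mu\log n$. Applying \eqref{eq:cluster} to the class attaining $\mu$ gives \eqref{eq:Hnec} when $H\ge2$, and the case $H<2$ is trivial.
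\end{IEEEproof}

We next give a sufficient condition. Together with \eqref{eq:Hnec}, its second part proves \eqref{eq:main}.

\begin{theorem}\label{thm:suf}
Let $1\le K\le n$ and $h+K\log\lambda_1\le h_0$.
\begin{enumerate}
\item[(i)] If $h_0=1/16$ and $J\ge Cn^2$, then $P_K(J)\le C\big(1+(H+n^4/J)/K^2\big)$.
\item[(ii)] For every $h_0>0$ there is a constant $C$, depending only on $h_0$, such that $P_K(n^C)\le C(1+H/K^2)$.
\end{enumerate}
In both cases the sensor and the controller can be taken memoryless and of period $K$. In particular, both are time invariant when $K=1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{apx:suf}.
\end{IEEEproof}

The scheme lets the amplitude of the signal name the mode to be corrected. Mode $j$ is given an amplitude of order $j$, and it needs attention at a rate of order $\log\lambda_j$. This accounts for $H$. Theorem~\ref{thm:symnec} says that, for polynomial $J$, no other choice of maps saves more than a polylogarithmic factor.

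For comparison, we record the performance of the time sharing idea of \cite{Zaidi14}.

\begin{proposition}\label{pr:ts}
Let $h\le h_0$ and $\kappa:=e^{8h_0}$. A periodic linear scheme with $K=n$ maps achieves the bound $J=8\kappa n^2$ at SNR $P=2\kappa-1$.
\end{proposition}
\begin{IEEEproof}
Put $\rho_j:=(\log\lambda_j)/(4h_0)+1/(4n)$, and let $T_j$ be the power of two with $\rho_j\le1/T_j<2\rho_j$. Since $\sum_j1/T_j\le1$, Kraft's construction gives the modes disjoint residue classes of times, mode $j$ having period $T_j$. Note that $\lambda_j^{2T_j}\le\kappa$ and $T_j\le4n$.

Let $v_j:=2\kappa T_j$. When mode $j$ is served and has the value $x$, the sensor sends $x\sqrt{P/v_j}$ and the controller applies $-\lambda_j\sqrt{Pv_j}\,R_t/(1+P)$ to that mode. The second moment of the mode is at most $v_j$ up to its first service. If $\ex[x^2]\le v_j$ at a service, then up to the next one the second moment is at most $\kappa(v_j/(1+P)+T_j)=v_j$. The power is therefore at most $P$, and $\sum_jv_j\le8\kappa n^2$.
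\end{IEEEproof}

\section{Integrators and Clustered Modes}\label{sec:cases}
For $A=I$ the order of the controls is exactly irrelevant, and the two conditions agree up to absolute constants.

\begin{theorem}\label{thm:int}
Let $A=I_n$, $n\ge2$, $1\le K\le n$ and $J\ge Cn^2$. Then
\begin{align}
c\Big(1+\frac{n^4}{K^2J}\Big)\le1+P_K(J)\le C\Big(1+\frac{n^4}{K^2J}\Big).
\end{align}
\end{theorem}
\begin{IEEEproof}
For the lower bound, use Theorem~\ref{thm:nec} with $\theta=0$ and $T=\lceil400J/n\rceil\le401J/n$. The upper bound is Theorem~\ref{thm:suf}(i) with $H=0$.
\end{IEEEproof}

At a fixed, sufficiently large SNR, the best second moment for $n$ integrators is thus of order $n^4$ with one map and of order $n^2$ with $n$ maps. We now turn to strictly unstable plants.

\begin{proposition}\label{pr:cluster}
Let $A$ be symmetric with all eigenvalues in $[1+\frac1{64n},1+\frac1{32n}]$, and let $n\ge2$ and $1\le K\le n$.
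\begin{enumerate}
\item[(i)] For every $J\ge n$, we have $1+P_K(J)\ge c\,(n/K)^2(\log J\cdot\log n)^{-6}$.
\item[(ii)] For $J\ge Cn^2$, we have $P_K(J)\le C(n/K)^2$.
\item[(iii)] If the eigenvalues are distinct, a memoryless linear time invariant scheme achieves mean square stability at $P=1$. However, every sensor and one-map controller that do so have $J\ge\exp(cn^{1/3}/\log n)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Part (i) is \eqref{eq:cluster} with $m=n$ and $\theta=1/(32n)$. Part (ii) follows from Theorem~\ref{thm:suf}(i), since $h+K\log\lambda_1\le1/16$ and $H\le n^2/32$.

For (iii), distinct eigenvalues give a vector $b$ such that $(A,b)$ is controllable. By the state feedback result of \cite{BMF07}, the infimum of $\|f^\top(zI-A+bf^\top)^{-1}b\|_{H_2}^2$ over stabilizing gains $f$ is $\det(A)^2-1$. Here this is at most $e^{1/16}-1$. Fix a stabilizing $f$ for which the squared norm is below one, and use $S_t=-\epsilon f^\top X_t$ and $U_t=bR_t/\epsilon$. The channel noise contributes that squared norm to the stationary power, and the plant noise contributes $O(\epsilon^2)$. So $P=1$ suffices for small $\epsilon$. The bound on $J$ is (i) with $K=P=1$.
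\end{IEEEproof}

\begin{remark}
Proposition~\ref{pr:cluster} includes $A=\lambda I$, the example of \cite[Remark 6.2]{Zaidi14}. Linear time invariant schemes cannot stabilize it at any power. Non-linear ones can, at SNR $O(n^2)$, and the exponent two is optimal whenever $\log J=n^{o(1)}$. For such $J$ and bounded SNR, the controller needs $K\ge n^{1-o(1)}$ maps. Up to that precision, the $n$ maps used in time sharing are necessary, however the controller switches among them.
\end{remark}

\begin{remark}
Part (iii) shows that the dependence on $J$ cannot be removed from Theorem~\ref{thm:symnec}. For the particular plant $A=\lambda I$ it may be removable. We have not proved that this plant needs SNR $n^{2-o(1)}$ when $J$ is allowed to be arbitrarily large.
\end{remark}

\section{Conclusions}
We have measured the cost of replacing the time varying scheme of \cite{Zaidi14} by a memoryless time invariant one. For symmetric plants with eigenvalues in $[1,2]$, bounded entropy and a large polynomial bound on the second moment, the required SNR is governed by $\sum_jj^2\log\lambda_j$, up to an additive constant and a polylogarithmic factor. Switching among $K$ maps divides this quantity by $K^2$ as long as $K\le n$ and $K\log\lambda_1$ is bounded. For integrators the trade-off among power, second moment and number of maps is determined up to absolute constants. The correct powers of the logarithms for unstable plants remain open.

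\appendix
\subsection{Proof of Lemma \ref{lm:poisson}}\label{apx:poisson}
Let $\varphi$ be the standard Gaussian density.

\emph{Brackets.}
Fix integers $k$ and $N\ge1$. We construct at most $\exp(C\log^2(1+N))$ pairs of integrable functions $0\le\ell^-\le\ell^+$ with $\int(\ell^+-\ell^-)\le30$, such that $\nu*\varphi$ lies between the members of some pair whenever $\nu$ is a measure on $[k,k+1)$ of mass at most $N$. By translation, take $k=0$. Then
\[
(\nu*\varphi)(x)=\varphi(x)\sum_{l\ge0}\frac{\mu_lx^l}{l!},\qquad\mu_l:=\int u^le^{-u^2/2}\,\nu(du)\in[0,N].
\]
Replace $\mu_l$ by $\lfloor\mu_l\rfloor$ for $l\le\log_2N$, and by zero for larger $l$. The resulting function $\hat\ell$ has at most $(N+1)^{1+\log_2N}$ possibilities. Each $\mu_l$ has changed by at most $2^l$, so $|\nu*\varphi-\hat\ell|(x)\le\varphi(x)e^{2|x|}$. Take $\ell^\pm(x):=\max\{0,\hat\ell(x)\pm\varphi(x)e^{2|x|}\}$. The integral of their difference is at most $4e^2<30$.

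\emph{Coupling.}
We use the following fact \cite[Proposition 4.1]{PT15}. Let $\mathcal P$ be a unit rate Poisson process on $\mathbb R\times(0,\infty)$ and let $f$ be a probability density. Let $e$ be the least number such that the graph of $ef$ meets a point of $\mathcal P$, and let $x$ be the first coordinate of that point. Then $x$ has density $f$, $e$ is standard exponential, and the other points, lowered by $ef$, form a unit rate Poisson process. These three objects are independent.

Take one such process $\mathcal P_i$ for each label, independently of each other and of $\Theta$. At time $t$, apply the fact to what remains of $\mathcal P_{i_t}$, with $f=\varphi(\cdot-S_t)$, and call the outcome $(R_t,e_t)$. By induction, $(\Theta,R_{[0,T-1]})$ has the correct law, and the $e_t$ are independent standard exponentials, independent of $(\Theta,R_{[0,T-1]})$. Moreover, the outputs with label $i$ are exactly the first coordinates of the points of $\mathcal P_i$ on or below the graph of $\nu_i*\varphi$, where
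\[
\nu_i:=\sum_{t:\,i_t=i}e_t\,\delta_{S_t}.
\]
Let $N_i$ be the mass of $\nu_i$, rounded up to an integer. Then $N_i\le\sum_{t:i_t=i}\lceil e_t\rceil$, and $\ex[\lceil e_t\rceil]<2$. By Jensen's inequality conditionally on $(\Theta,R_{[0,T-1]})$, the left hand side of \eqref{eq:dom} is at most
\begin{align}\label{eq:N}
\ex\big[e^{-\sum_i\beta_iN_i/2}\,\Phi(\Theta,\omega)\big].
\end{align}

\emph{Summation.}
Fix a finitely supported vector $(N_i)$, and a bracket $(\ell_i^-,\ell_i^+)$ for each label with $N_i\ge1$. On the event that these values occur and that these brackets contain the functions $\nu_i*\varphi$, the set $\omega$ consists of all points under the $\ell_i^-$ and some subset of the points between $\ell_i^-$ and $\ell_i^+$. Bound $\Phi(\Theta,\omega)$ by its sum over all such subsets. For a Poisson process $\mathcal Q$ with finite intensity measure $\mu$ of total mass $|\mu|$, and for any $f\ge0$,
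\[
\ex\Big[\sum_{\eta\subset\mathcal Q}f(\eta)\Big]=\sum_{j\ge0}\frac1{j!}\int f(\{x_1,\dots,x_j\})\,d\mu^{\otimes j}=e^{|\mu|}\,\ex[f(\mathcal Q)].
\]
The points under the $\ell_i^-$, the points between the brackets, and $\Theta$ are independent. The event in question therefore contributes to \eqref{eq:N} at most
\[
\prod_{i:\,N_i\ge1}e^{30-\beta_iN_i/2}\cdot\ex[\Phi(\Theta,\omega^+)],
\]
where $\omega^+$ is a Poisson process with intensities $\ell_i^+$, independent of $\Theta$. Sum over all choices, and let $\tilde\omega$ have the normalized mixture law. The total weight is at most
\[
\prod_i\Big(1+\sum_{N\ge1}e^{C\log^2(1+N)-\beta_iN/2}\Big).
\]
If $\beta_i\ge1$, the logarithm of the $i$-th factor is at most $Ce^{-\beta_i/2}$. If $\beta_i<1$, use $\log(1+N)\le\log(2/\beta_i)+\log(1+\beta_iN/2)$ to obtain
\[
C\log^2(1+N)-\beta_iN/4\le C'\log^2(2/\beta_i).
\]
Since $\sum_{N\ge1}e^{-\beta_iN/4}\le4/\beta_i$, the logarithm of the factor is then at most $C''\log^2(2/\beta_i)$. In both cases it is $O(\psi(\beta_i))$, which proves \eqref{eq:dom}. \hfill$\square$

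\subsection{Proof of Theorem \ref{thm:suf}}\label{apx:suf}
Constants in this proof may depend on $h_0$. For part (i), take $\alpha=\varrho=2$ and any $\Delta$ with $\Delta^2\ge n$. For part (ii), take $\alpha=\min\{1,1/(8h_0)\}$, $\Delta^\alpha=n^4$, and $\varrho\in(1,2]$ close to one. In both cases we have
\begin{align}\label{eq:par}
\alpha h_0\le1/8,\qquad(1-1/\varrho)^\alpha\le1/4 .
\end{align}

\emph{Groups.}
For $1\le q\le K$, group $q$ consists of the modes $q,q+K,q+2K,\dots$, and is served at the times $t\equiv q\pmod K$. Fix a group. Let $g\le2n/K$ be its size and $x\in\mathbb R^g$ its state at a service time. The controller will apply $-AV$, where $V=V(R_t)$ is supported on the group. At the next service the state is
\[
x_i^+=\Lambda_i(x_i-V_i)+w_i,\qquad\Lambda_i:=\lambda_{q+(i-1)K}^K ,
\]
where the $w_i$ are independent centered Gaussians of variance at most $Ke^{2h_0}$. At the first service, each coordinate is centered Gaussian with the same bound on its variance. Second moments do not decrease while a group is left alone, so it suffices to bound them at service times.

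For $i\ge2$, $\log\Lambda_i$ is at most the sum of $\log\lambda_j$ over the $K$ indices $j$ ending at $q+(i-1)K$. Hence $\sum_i\log\Lambda_i\le K\log\lambda_1+h\le h_0$. With $\gamma_i:=1-\Lambda_i^{-\alpha}\le\alpha\log\Lambda_i$, \eqref{eq:par} gives $\sum_i\gamma_i\le1/8$.

\emph{The scheme.}
Let $d$ be a large constant, to be fixed below. List the pairs $(j,l)$, $1\le j\le g$, $l\ge0$, in non-decreasing order of $j\varrho^{\alpha l/2}$. Give them consecutive intervals in $[d,\infty)$ in this order, the interval of $(j,l)$ having length $2d(l+1)$ and midpoint $s(j,l)$. Then
\begin{align}\label{eq:pos}
2dj\le s(j,l)\le d+2dj\varrho^{\alpha l/2}\sum_{l'\ge0}(l'+1)\varrho^{-\alpha l'/2}\le Cd\,j\varrho^{\alpha l/2}.
\end{align}
The controller sets $V=\pm\varrho^l\Delta\mathbf e_j$ if $|R_t\mp s(j,l)|\le d/2$, where $\mathbf e_j$ is the $j$-th unit vector. Otherwise it sets $V=0$.

Let $Y:=\|x\|_\infty^\alpha$. If $Y<\Delta^\alpha$, the sensor is \emph{idle} and sends zero, and we put $(j,l):=(1,0)$ for notational purposes. Otherwise it is \emph{active}. It then picks the first $j$ maximizing $|x_j|$ and the $l$ with $\varrho^l\Delta\le|x_j|<\varrho^{l+1}\Delta$, and sends $\operatorname{sign}(x_j)s(j,l)$. Let $\chi$ be the indicator that it is active. By \eqref{eq:pos},
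\begin{align}\label{eq:pow}
S_t^2\le Cd^2j^2Y\chi/\Delta^\alpha .
\end{align}

\emph{Effect of one service.}
Put $z:=|Z_t|/d$. If $z\le1/2$, the symbol is decoded correctly. In the active case $|x_j|^\alpha$ then shrinks by a factor of at least four, by \eqref{eq:par}.

Suppose instead that a wrong non-zero symbol $(j',l')$ is decoded. The spacing of the intervals forces $z\ge\max\{l,l'\}$. By \eqref{eq:pos}, $j'\le(|S_t|+|Z_t|+d/2)/(2d)\le Cj2^z$. Also $|x_{j'}-V_{j'}|\le\varrho^{l+1}\Delta+\varrho^{l'}\Delta\le3\cdot2^z\Delta$. Consequently, for either of the weights $\kappa_i=1$ and $\kappa_i=i^2$,
\begin{align}\label{eq:path}
\sum_i\kappa_i|x_i-V_i|^\alpha\le\sum_i\kappa_i|x_i|^\alpha-\tfrac34\kappa_jY\chi\,\ind\{z\le\tfrac12\}+C\,16^z\kappa_j\Delta^\alpha\,\ind\{z>\tfrac12\},
\end{align}
with $C$ independent of $d$. As $d\to\infty$, $\ex[e^{bz}\ind\{z>1/2\}]\to0$ for every fixed $b$. Take $d$ so large that $\Pr(z>1/2)\le1/3$ and the last term of \eqref{eq:path} has mean at most $\kappa_j\Delta^\alpha/4$.

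Let $L_\kappa(x):=\sum_i\kappa_i\Lambda_i^{-\alpha}|x_i|^\alpha$. We handle the plant noise by orthogonality if $\alpha=2$, and by subadditivity of $|\cdot|^\alpha$ if $\alpha\le1$. This gives
\begin{align}\label{eq:drift}
\ex[L_\kappa(x^+)\mid x]-L_\kappa(x)\le Y\sum_i\kappa_i\gamma_i-\tfrac14\kappa_jY\chi+\Delta^\alpha+CK^{\alpha/2}\sum_i\kappa_i .
\end{align}
Write $L$ for $L_\kappa$ with $\kappa_i=1$. Since $Y\chi\ge Y-\Delta^\alpha$ and $K^{\alpha/2}g\le2n\le2\Delta^\alpha$,
\begin{align}\label{eq:drift1}
\ex[L(x^+)\mid x]-L(x)\le-Y/8+C\Delta^\alpha .
\end{align}

\emph{Power.}
Summing \eqref{eq:drift1} over services shows that the long run average of $\ex[Y]$ is at most $C\Delta^\alpha$. Next sum \eqref{eq:drift} with $\kappa_i=i^2$, and use \eqref{eq:pow}. The average power over the services of this group is at most
\[
C\Big(1+\sum_ii^2\gamma_i+K^{\alpha/2}g^3/\Delta^\alpha\Big).
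\]
The last term is at most $8n^3/(K^2\Delta^2)$ in case (i), and at most $8$ in case (ii). Averaged over the $K$ groups, the middle term is at most $\alpha\sum_{j=1}^n\lceil j/K\rceil^2\log\lambda_j\le4h+4H/K^2$.

\emph{Second moment in case (i).}
Since $Y\ge L/g$, \eqref{eq:drift1} gives $\ex[L(x^+)]\le(1-\frac1{8g})\ex[L(x)]+C\Delta^2$. Thus $\ex[\|x\|^2]\le Cg\Delta^2$ at all services. Summing over groups gives $\ex[\|X_t\|^2]\le C_1n\Delta^2$ for a constant $C_1$. For $J\ge C_1n^2$, the choice $\Delta^2=J/(C_1n)$ proves (i).

\emph{Second moment in case (ii).}
Put $p:=2/\alpha$ and $\tilde L:=\sum_i|x_i-V_i|^\alpha$, and write $L=L(x)$. In the active case, $y:=Y/L$ lies in $[1/g,8/7]$, and $\sum_i|x_i|^\alpha\le L+Y/8$. So \eqref{eq:path} gives
\[
\tilde L^p\le(1-5y/8)L^p\ \text{ if }z\le\tfrac12,\qquad
\tilde L^p\le(1+C\,16^{pz}y)L^p\ \text{ if }z>\tfrac12 .
\]
For $d$ large, it follows that $\ex[\tilde L^p\mid x]\le(1-y/4)L^p\le(1-\frac1{4g})L^p$. In the idle case, $\tilde L\le(g+C16^z)\Delta^\alpha$. Finally, $L(x^+)\le\tilde L+\sum_i|w_i|^\alpha$. Minkowski's inequality for the norm $\|\cdot\|_p=(\ex|\cdot|^p)^{1/p}$ now yields
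\[
\|L(x^+)\|_p\le\Big(1-\frac1{4gp}\Big)\|L(x)\|_p+Cg\Delta^\alpha .
\]
Hence $\|L\|_p\le Cg^2\Delta^\alpha\le Cn^6$ at all services. Since $\|x\|^2\le(8L/7)^p$, summing over groups gives $\ex[\|X_t\|^2]\le n^C$. This proves (ii). \hfill$\square$

\end{document}
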